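\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\poly}{\operatorname{poly}(n)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\IM}{I_{\rm M}}
\newcommand{\Rsym}{\mathcal R_{\rm sym}}
\newcommand{\Rcau}{\mathcal R_{\rm cau}}
\allowdisplaybreaks

\begin{document}

\title{The Transmitter Trojan Channel with a Random Legitimate Codebook: Capacity Regions and a Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter Trojan alters a legitimate codeword in order to send a second message to a rogue receiver, while the legitimate receiver keeps its original decoder. Farahnak-Ghazani and Nosratinia found single-letter achievable rates for symbol-by-symbol Trojans under a resolvability condition, which they meet with shared randomness. We determine the capacity region when the alphabets are finite, the legitimate codebook is drawn from the i.i.d.\ or constant-composition ensemble, and the legitimate decoder maximizes a fixed product metric. Shared randomness is unnecessary, and an exponential strong converse holds even for Trojans tailored to the realized codebook. We then give the Trojan $S$ memory states, with unrestricted lookup tables. For $N$ legitimate codewords of length $n$, the capacity region does not change as long as $S=o(N/n)$. When $S=\omega(N/n)$, it equals a second single-letter region, which no causal Trojan can exceed. We evaluate both regions for the binary symmetric channel with a uniform i.i.d.\ codebook. There, crossing the threshold can raise the rogue capacity from zero to a positive value.
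\end{abstract}

\section{Introduction}

A small malicious circuit in a transmitter can leak data by modulating the outgoing signal while the intended link keeps working~\cite{silicon}. Assessing this threat requires a limit on the leakage of every such circuit, together with an account of how the limit depends on the circuit's resources.

Farahnak-Ghazani and Nosratinia~\cite{FN} formalized the problem as the Transmitter Trojan channel. The Trojan replaces each legitimate symbol $X_i$ by $h(X_i,V_i)$, where $V^n$ is a codeword for the rogue message. The legitimate receiver observes $Y^n$ and decodes with its original metric, and the rogue receiver observes $Z^n$. Their main theorem achieves
\begin{align}
R<\IM,\qquad R_0<I(V;Z),\label{eq:FN}
\end{align}
where $R$ and $R_0$ are the legitimate and rogue rates, and $\IM$ is the generalized mutual information (GMI) or the LM rate~\cite{MKLS,survey}. It assumes that the Trojan and the rogue receiver share randomness of rate $R'$, with $R_0+R'>I(V;Y|X)$. They raise the rogue rate to $I(V;Z|X)$ for a less noisy rogue receiver, and give a genie-aided outer bound that does not involve the decoding metric.

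For the Trojan, $X^n$ is a channel state that is revealed causally. An i.i.d.\ state is handled optimally by Shannon strategies if it is known causally~\cite{Shannon}, and by Gel'fand--Pinsker precoding if it is known in advance~\cite{GP}. A codeword differs from an i.i.d.\ state in two ways. First, the rogue receiver may decode it. The choice between decoding randomly coded interference and treating it as noise was studied for Gaussian channels in~\cite{MK,BET}. Bandemer, El~Gamal, and Kim~\cite{BEK} found the optimal rates for discrete networks in which all users employ random ensembles. Their converse does not cover a Trojan that is designed freely after the legitimate codebook is known. Second, the past of a codeword eventually determines its future, so an encoder can listen first and precode later, as in the causal protocols of~\cite{DMT}. The closest work in this direction is by Mari\'c, Liu, and Goldsmith~\cite{MLG}. They compared precoding with joint decoding against a random interfering codebook, gave upper bounds, and also considered interference that is learned causally.

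We work with finite alphabets, a random legitimate codebook (i.i.d.\ or constant composition), and a fixed product metric at the legitimate decoder. In this setting, our contributions are the following.
\begin{itemize}
\item
We find the capacity region of symbol-by-symbol Trojans for every channel and every mapper $h$, with an exponential strong converse (Theorem~\ref{thm:sym}). It contains~\eqref{eq:FN} and needs neither resolvability nor an ordering of the receivers. The rogue rate expression is the one in~\cite{BEK}. The main new part is the converse, which holds simultaneously for all Trojans.
\item
We show that the same region is the capacity region of Trojans with $o(N/n)$ memory states, where $N$ is the number of legitimate codewords and $n$ is the blocklength.
\item
We find the capacity region of all causal Trojans, again with an exponential strong converse, and attain it with any $\omega(N/n)$ states (Theorem~\ref{thm:cau}). When the two regions differ, the critical number of states therefore has order exactly $N/n$. Only states are counted; lookup tables are free.
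\item
We evaluate both regions for the binary symmetric channel (BSC) with a uniform i.i.d.\ codebook. The first can strictly exceed the single-letter inner bounds of~\cite{FN}, even after these are optimized over $h$, and the second can strictly exceed the first.
\end{itemize}

The converse replaces each rogue decoding set by a set with a short description. This step adapts the maximal-code argument for image sizes~\cite{KM}, and uses it as fingerprints are used in the graph container method~\cite{KW}. A counting argument of the Occam type~\cite{Occam} then reduces the problem to a strong converse for an i.i.d.\ state, of the kind proved in~\cite{TN}. Achievability at the threshold rests on a machine that predicts most of the later symbols of a random codeword, although it has too few states to store the message.

\textit{Notations:} Logarithms are natural, and distances between distributions are in $\ell_1$. We write $\poly$ for a factor bounded by a fixed polynomial in $n$. Standard facts about types~\cite[Ch.~2]{CK} are used freely. Our $Y$ and $Z$ are called $Y'$ and $Y_0$ in~\cite{FN}.

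\section{The Finite-State Trojan Model}

All alphabets are finite and the rates $R,R_0$ are positive. Let $N=\lceil e^{nR}\rceil$ and $N_0=\lceil e^{nR_0}\rceil$. The legitimate message $M\in[1:N]$ and the rogue message $M_0\in[1:N_0]$ are independent and uniform.

Fix a distribution $P$ with full support on $\mathcal X$, where $|\mathcal X|\ge2$. The legitimate codebook $\mathsf C$ consists of $N$ independent codewords with law $\pi_n$. In the \emph{i.i.d.\ ensemble}, $\pi_n=P^n$. In the \emph{constant-composition ensemble}, $\pi_n$ is uniform on the sequences of type $P_n$, where $P_n\to P$. In both cases,
\begin{align}
\pi_n(x^n)\le\kappa_nP^n(x^n)\quad\text{for all }x^n,\qquad \kappa_n=e^{o(n)}.\label{eq:dom}
\end{align}
The legitimate decoder has a metric $q:\mathcal X\times\mathcal Y\to[0,\infty)$. It outputs a message maximizing $q^n(x^n(m),y^n)=\prod_iq(x_i(m),y_i)$, with ties broken uniformly. In~\cite{FN}, $q$ is the law of the uncontaminated channel.

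Fix a mapper $h:\mathcal X\times\mathcal V\to\mathcal X'$. The emitted symbols $X_i'=h(X_i,V_i)$ enter a memoryless broadcast channel $\widehat w(y,z|x')$. Put
\begin{align}
W(y,z|x,v)=\widehat w(y,z|h(x,v)),
\end{align}
and let $W_0(z|x,v)$ be its rogue marginal. An \emph{$S$-state Trojan} starts in state $\sigma_1=1$ and computes
\begin{align}
V_i=\phi_i(M_0,\sigma_i),\qquad \sigma_{i+1}=\psi_i(M_0,\sigma_i,X_i)\in[1:S],\label{eq:machine}
\end{align}
where the tables $\phi_i,\psi_i$ are arbitrary. The case $S=1$ is the symbol-by-symbol Trojan of~\cite{FN}. We write $S=\infty$ when $V_i$ may be any function of $(M_0,X^{i-1})$. The \emph{unrestricted mapper} takes $\mathcal V$ to be the set of all maps $v:\mathcal X\to\mathcal X'$, with $h(x,v)=v(x)$. With this mapper, $S=\infty$ covers every causal modification of the codeword.

For a realization $\mathcal C$ of the codebook, let $P_{\rm c}^*(\mathcal C,S)$ be the largest probability that both messages are decoded correctly. The maximum is over all $S$-state Trojans and all rogue decoders, and both may depend on $\mathcal C$. Private or shared randomness cannot increase this maximum, because one can fix its best value.

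A pair $(R,R_0)$ is \emph{achievable with $S_n$ states} if $P_{\rm c}^*(\mathsf C,S_n)\to1$ in probability. A capacity region is the closure in $(0,\infty)^2$ of the set of achievable pairs. A pair lies \emph{strictly below} a region if the region contains a pair that is larger in both coordinates.

\section{Coding Strategies \& Capacity Regions}

For a distribution $Q$ on $\mathcal X\times\mathcal Y$ with $Q_X=P$, define
\begin{align}
\IM(Q)=\min\big\{D(\widetilde Q\|P\times Q_Y):\ \widetilde Q_Y=Q_Y,\ \mathbb E_{\widetilde Q}\log q\ge\mathbb E_Q\log q\big\}.\label{eq:IM}
\end{align}
For the constant-composition ensemble, add the constraint $\widetilde Q_X=P$. These are the primal forms of the GMI and the LM rate, whose dual forms are used in~\cite{FN}; see~\cite{survey}. If $q$ vanishes somewhere on $\supp Q$, then $\IM(Q)=0$.

Let $\Rsym$ be the set of positive pairs satisfying
\begin{align}
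R&\le\IM(p_{XY}),\\
R_0&\le\max\Big\{I(V;Z),\ \min\{I(V;Z|X),\ I(X,V;Z)-R\}\Big\}\label{eq:sym}
\end{align}
for some distribution $P(x)p(v)W(y,z|x,v)$.

\begin{theorem}[Capacity region with little or no memory]\label{thm:sym}
Consider either ensemble, any metric $q$, and any mapper $h$.
\begin{enumerate}
\item[(a)] Every pair strictly below $\Rsym$ is achievable with one state. The Trojan codebook can be chosen deterministically, without knowledge of $\mathsf C$.
\item[(b)] If $(R,R_0)\notin\Rsym$, there are $c_1,c_2>0$ such that, for all large $n$ and every $S$,
\begin{align}
P_{\rm c}^*(\mathsf C,S)\le e^{-c_1n}+c_2\,\frac{nS}{N}\label{eq:main}
\end{align}
with probability at least $1-\exp(-e^{c_1n})$ over $\mathsf C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:ach} and part (b) in Appendix~\ref{app:conv}.
\end{proof}

The first term in~\eqref{eq:sym} recovers~\cite[Theorem~1]{FN} without its randomization condition. If the rogue receiver is less noisy, then $R\le\IM\le I(X;Y)\le I(X;Z)$. The minimum in~\eqref{eq:sym} is then $I(V;Z|X)$, which recovers~\cite[Proposition~1]{FN}.

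Memory permits a further strategy. After about $nR/H(P)$ symbols, the prefix of the codeword usually identifies $M$, and the Trojan can precode against the remaining symbols. Storing $M$ takes $N$ states. The next result shows that fewer states suffice to look ahead. Fix an integer $a$ with $\max_xP(x)^a<1/2$, and let $b\ge1$ be any fixed integer. Divide time into \emph{periods} of length $\ell=b+a$. The first $b$ symbols of a period are its \emph{head}, and the last $a$ are its \emph{tail}.

\begin{proposition}[Prediction with few states]\label{prop:pred}
Let $R/H(P)<\theta_0<\theta_1<1$ and $nS_n/N\to\infty$. For either ensemble, there is an $S_n$-state machine $\sigma_{i+1}=\psi_i(\sigma_i,X_i)$, built from $\mathsf C$ and auxiliary randomness, in which each pair $(i,\sigma)$ carries a guess in $\mathcal X^b$. With probability tending to one over $\mathsf C$, the auxiliary randomness, and $M$, the guess equals the head of the current period throughout every period contained in $(\theta_0n,\theta_1n]$.
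\end{proposition}
\begin{proof}
The construction is in Appendix~\ref{app:pred}.
\end{proof}

To describe the resulting rates, let $T=1$ mark positions without look-ahead and $T=2$ positions with look-ahead. For $\theta\in[0,1]$, let $\mathcal P(\theta)$ be the set of distributions
\begin{align}
p(t)P(x)p(u,v|x,t)W(y,z|x,v),\qquad p(T=1)=\theta,
\end{align}
in which $U$ is finite and, given $T=1$, we have $U=V$ with $V$ independent of $X$. Put
\begin{align}
I_{\rm pre}&=I(U;Z|T)-I(U;X|T),\\
I_{\rm dec}(R)&=\min\{I(V;Z|X,T),\ I(X,V;Z|T)-R\}.
\end{align}
Let $\mathcal R(\theta)$ be the set of positive pairs satisfying
\begin{align}
R\le\IM(p_{XY}),\qquad R_0\le\max\{I_{\rm pre},I_{\rm dec}(R)\}\label{eq:Rtheta}
\end{align}
for some $p\in\mathcal P(\theta)$. It suffices to take $|\mathcal U|\le|\mathcal X||\mathcal V|+1$ (Lemma~\ref{lem:closed}). Note that $\mathcal R(1)=\Rsym$. Finally, define
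\begin{align}
\Rcau=\{(R,R_0):(R,R_0)\in\mathcal R(\theta_R)\},\qquad \theta_R=\min\{1,R/H(P)\}.
\end{align}

\begin{theorem}[Capacity region of causal Trojans]\label{thm:cau}
Consider either ensemble, any metric $q$, and any mapper $h$.
\begin{enumerate}
\item[(a)] Every pair strictly below $\Rcau$ is achievable with $S_n$ states whenever $nS_n/N\to\infty$.
\item[(b)] If $(R,R_0)\notin\Rcau$, there is $c>0$ such that, for all large $n$, we have $P_{\rm c}^*(\mathsf C,\infty)\le e^{-cn}$ with probability at least $1-\exp(-e^{cn})$ over $\mathsf C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:ach} and part (b) in Appendix~\ref{app:conv}.
\end{proof}

Both regions are closed in $(0,\infty)^2$ by Lemma~\ref{lem:closed}, so the theorems give the following.

\begin{corollary}[Memory threshold]
For either ensemble, the capacity region is $\Rsym$ when $S_n=o(N/n)$, and it is $\Rcau$ when $S_n=\omega(N/n)$.
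\end{corollary}

The location of the threshold has a simple interpretation. For one rogue message and exponentially large $S$, the tables in~\eqref{eq:machine} hold on the order of $n^2S$ nats. The parts of the codewords to be predicted hold on the order of $nN$ nats. These amounts agree when $S$ is of order $N/n$.

\section{Binary Symmetric Channel}

Let the channels from $X'$ to $Y$ and to $Z$ be BSCs with crossover probabilities $p\in(0,\frac12)$ and $p_0\in[0,\frac12)$. The codebook is i.i.d.\ uniform, and $q$ is the law of the BSC with crossover probability $p$. Write $H_b$ for the binary entropy and $r*s=r+s-2rs$. For $0<R<\log2-H_b(p)$, define $\rho\in(0,\frac12)$ by $R=\log2-H_b(\rho*p)$, and put
\begin{align}
\theta=\frac{R}{\log2},\qquad C_0=\log2-H_b(p_0),\qquad C_{\rm d}=H_b(\rho*\min\{p,p_0\})-H_b(p_0).
\end{align}
Let $G$ be the upper concave envelope of $[H_b(r)-H_b(p_0)]^+$ on $0\le r\le\frac12$. We use the solution of the binary information-embedding problem~\cite{BCW,PCR}: for uniform $X$, the maximum of $I(U;Z)-I(U;X)$ over $p(u,x'|x)$ with $\mathbb P(X'\ne X)\le r$ is $G(\min\{r,\frac12\})$.

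Let $C_{\rm sym}$ and $C_{\rm cau}$ be the largest rogue rates in $\Rsym$ and $\Rcau$ at legitimate rate $R$, or zero if there are none.

\begin{lemma}[BSC rogue capacities]\label{lem:bsc}
For the mapper $h(x,v)=x\oplus v$,
\begin{align}
C_{\rm sym}=[C_{\rm d}]^+,\qquad C_{\rm cau}=\max\Big\{C_{\rm d},\ (1-\theta)G\Big(\frac{\rho}{1-\theta}\Big)\Big\}.
\end{align}
For the unrestricted mapper,
\begin{align}
C_{\rm sym}=\max\{C_{\rm d},2\rho C_0\},\qquad
C_{\rm cau}=\max\Big\{C_{\rm d},\ \max_{\rho_1,\rho_2}\big[2\theta\rho_1C_0+(1-\theta)G(\rho_2)\big]\Big\},
\end{align}
where $\rho_1,\rho_2\in[0,\frac12]$ and $\theta\rho_1+(1-\theta)\rho_2\le\rho$.
\end{lemma}
\begin{proof}
Let $r=\mathbb P(X'\ne X)$. Problem~\eqref{eq:IM} minimizes $\log2-H_{\widetilde Q}(X|Y)$ subject to $\widetilde Q(X\ne Y)\le r*p$. Its value is $\log2-H_b(\min\{r*p,\frac12\})$, so the legitimate constraint is $r\le\rho$. Under this constraint,
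\[
I(V;Z|X,T)\le H_b(\rho*p_0)-H_b(p_0),\qquad I(X,V;Z|T)-R\le H_b(\rho*p)-H_b(p_0).
\]
Independent flips with probability $\rho$ attain both bounds. Hence the largest value of $I_{\rm dec}(R)$ is $C_{\rm d}$.

For $I_{\rm pre}$, suppose that $\mathbb P(X'\ne X|T=t)\le\rho_t$. The best rate given $T=2$ is $G(\min\{\rho_2,\frac12\})$ for both mappers. Given $T=1$, the XOR mapper has $I(V;Z)=0$. For the unrestricted mapper, let $\alpha$ be the probability that $V$ is a constant map. Then $I(V;Z)\le\log2-H(Z|V)=\alpha C_0$ and $\alpha\le\min\{2\rho_1,1\}$. Both bounds are attained by mixing the identity with equal amounts of the two constant maps. It remains to divide the budget $\rho$ between the two values of $T$. For the XOR mapper all of it goes to $T=2$, and $\rho/(1-\theta)\le\frac12$ because $1-\theta=H_b(\rho*p)/\log2\ge2\rho$.
\end{proof}

When $p_0>p$, the less-noisy refinement of~\cite{FN} does not apply. The rogue rate~\eqref{eq:FN} is then zero for the XOR mapper and $2\rho C_0$ for the best mapper. In contrast, $C_{\rm d}>0$ for all $p_0<\rho*p$. Strict concavity of $H_b$ gives $C_{\rm d}>2\rho C_0$ at $p_0=p$, and hence also for $p_0$ slightly above $p$.

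When $p_0\ge\rho*p$, we have $C_{\rm d}\le0$. The concave function $G$ agrees with $2rC_0$ at $r=0$ and $r=\frac12$, and exceeds it just below $\frac12$ because $H_b'(\frac12)=0$. Thus $G(r)>2rC_0$ on $(0,\frac12)$, and $C_{\rm cau}>C_{\rm sym}$ for both mappers. For the XOR mapper, $C_{\rm sym}=0<C_{\rm cau}$.

\section{Numerical Results}

Table~\ref{tab} evaluates Lemma~\ref{lem:bsc} for $p=0.01$ and a legitimate rate of $0.5$ bit, which gives $\rho\approx0.1021$. In the first row, the capacity is about twice the best rate obtainable from~\eqref{eq:FN}, and memory adds nothing. In the other two rows, memory above the threshold increases the capacity for both mappers.

\begin{table}[h]
\centering
\caption{Rogue rates in bits per channel use}\label{tab}
\begin{tabular}{c|ccc|ccc}
\hline
 & \multicolumn{3}{c|}{XOR mapper} & \multicolumn{3}{c}{Unrestricted mapper}\\
$p_0$ & Bound \eqref{eq:FN} & $C_{\rm sym}$ & $C_{\rm cau}$ & Bound \eqref{eq:FN} & $C_{\rm sym}$ & $C_{\rm cau}$\\
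\hline
0.02 & 0 & 0.359 & 0.359 & 0.175 & 0.359 & 0.359\\
0.08 & 0 & 0.098 & 0.167 & 0.122 & 0.122 & 0.167\\
0.15 & 0 & 0 & 0.095 & 0.080 & 0.080 & 0.095\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For finite alphabets, a random legitimate codebook, and a fixed product metric, the Transmitter Trojan channel has one single-letter capacity region with $o(N/n)$ Trojan states and another with $\omega(N/n)$ states. In particular, no causal Trojan with $o(n)$ bits of state achieves a larger region than symbol-by-symbol Trojans with the same mapper. We have not determined the region for $S=\Theta(N/n)$. Continuous alphabets, structured legitimate codes such as linear codes, and detection constraints are also outside the scope of these results.

\appendices

\section{Properties of the Mismatched Rate}\label{app:IM}

Define
\begin{align}
g(x^n,y^n)=\pi_n\{\bar x^n:q^n(\bar x^n,y^n)\ge q^n(x^n,y^n)\}.
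\end{align}
This quantity depends only on the joint type of $(x^n,y^n)$. The next lemma is the usual ensemble-tightness calculation~\cite{MKLS,survey}. We include a proof that covers ties and zeros of $q$.

\begin{lemma}[Pairwise error exponent]\label{lem:g}
Along a sequence of blocklengths tending to infinity, let $x^n\in\supp\pi_n$, and let $(x^n,y^n)$ have joint type $Q_n\to Q$, where $Q_X=P$.
\begin{enumerate}
\item[(a)] We have $\limsup-\frac1n\log g(x^n,y^n)\le\IM(Q)$.
\item[(b)] If $q^n(x^n,y^n)>0$ throughout, then $\liminf-\frac1n\log g(x^n,y^n)\ge\IM(Q)$.
\end{enumerate}
Moreover, $\IM$ is upper semicontinuous.
\end{lemma}
\begin{proof}
The \emph{constrained marginals} are the $Y$-marginal and, for constant composition, also the $X$-marginal. Let $\widetilde Q$ be a type with the same constrained marginals as $Q_n$. A random codeword has joint type $\widetilde Q$ with $y^n$ with probability
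\begin{align}
\exp\{-nD(\widetilde Q\|P\times\widetilde Q_Y)+o(n)\},\label{eq:typeprob}
\end{align}
uniformly in $\widetilde Q$. This divergence is continuous in $\widetilde Q$, since $P$ has full support.

For (b), take the type contributing most to $g$. It and $Q_n$ are supported in $\supp q$, so every limit point of these types is feasible in~\eqref{eq:IM}. There are polynomially many types, and (b) follows.

For (a), terms with $q^n(x^n,y^n)=0$ have $g=1$. We may therefore assume that all $Q_n$ are supported in $\supp q$. Then so are $Q$ and a minimizer $\widetilde Q$ of~\eqref{eq:IM}. Let $\mathcal K$ be the cone of real functions $\Delta$ on $\supp q$ whose constrained marginals vanish and which are nonnegative wherever $Q=0$. It is a rational polyhedral cone. Let $\mathcal K_+$ be its subset on which $\sum\Delta\log q\ge0$.

Rational points are dense in $\mathcal K_+$. Indeed, if $\sum\Delta\log q>0$ somewhere on $\mathcal K$, such points form a relatively open subset of $\mathcal K$ that is dense in $\mathcal K_+$. Otherwise $\mathcal K_+$ is a face of $\mathcal K$, and is itself a rational cone.

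Since $(1-\epsilon)(\widetilde Q-Q)\in\mathcal K_+$ for $0<\epsilon<1$, we can choose a rational $\Delta\in\mathcal K_+$ such that $Q+\Delta$ is positive on $\supp Q$ and arbitrarily close to $\widetilde Q$. Let $d$ be a common denominator of its entries. For large $n$,
\[
Q_n+\frac{d\lfloor n/d\rfloor}{n}\Delta
\]
is a type that contributes to $g$, and it tends to $Q+\Delta$. Now~\eqref{eq:typeprob} gives (a).

Finally, let $Q_j\to Q$ be distributions with $X$-marginal $P$. Those not supported in $\supp q$ have $\IM(Q_j)=0$. For the others, $Q_j+\Delta$ is eventually feasible in the problem defining $\IM(Q_j)$. Thus $\limsup\IM(Q_j)\le\IM(Q)$.
\end{proof}

\begin{lemma}[Closedness]\label{lem:closed}
In the definition of $\mathcal R(\theta)$, one may take $|\mathcal U|\le|\mathcal X||\mathcal V|+1$. The set $\{(\theta,R,R_0):(R,R_0)\in\mathcal R(\theta)\}$ is closed in $[0,1]\times(0,\infty)^2$.
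\end{lemma}
\begin{proof}
Given $T=2$, Carath\'eodory's theorem reduces $U$ to this many values while preserving the law of $(X,V)$ and the value of $H(Z|U)-H(X|U)$. This preserves~\eqref{eq:Rtheta}. The admissible distributions then form a compact set, on which the mutual informations are continuous and $\IM$ is upper semicontinuous.
\end{proof}

\section{Prediction with Few States}\label{app:pred}

We prove Proposition~\ref{prop:pred}. The state of the machine will be a small tree of possible continuations. We repeatedly merge such trees, so that each has at least of order $n$ nodes and the next head remains determined.

\subsection{Reduction to I.I.D.\ Words}

It suffices to build a machine for $N'$ independent infinite words with i.i.d.\ symbols of law $\bar P$, where $N\le N'=O(N)$ and $\bar P\to P$, such that the expected number of words on which it fails is $o(N)$. For the i.i.d.\ ensemble, take $\bar P=P$ and extend the codewords at random.

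For constant composition, take $\bar P=P_n$ and $n_1=\lfloor\theta_1n\rfloor$. The first $n_1$ symbols of a codeword have density
\[
\frac{P_n^{n-n_1}\{\text{suffixes that complete }x^{n_1}\text{ to type }P_n\}}{P_n^n\{\text{sequences of type }P_n\}}
\]
with respect to $P_n^{n_1}$. By Stirling's formula, the denominator has order $n^{-(|\mathcal X|-1)/2}$. The numerator is a multinomial point probability with at least $(1-\theta_1)n$ trials, so it is at most of the same order. Hence the density is bounded by a constant $\Gamma\ge1$.

Draw $N'=\lceil2\Gamma N\rceil$ words, and accept each with probability equal to this density divided by $\Gamma$. With probability tending to one, at least $N$ are accepted. The first $N$ accepted prefixes have the joint law of the codebook's prefixes. This couples the codebook with the $N'$ words as required.

We generate each period of each word as follows. For large $n$, every tail has probability at most $\frac12$. Represent the tails by half-open arcs of these lengths that partition a circle of circumference one. Let $A^0$ and $A^1$ be the tails at a uniform point and at its antipode. They are distinct, and each has law $\bar P^a$. Independently draw a head $B\sim\bar P^b$ and a fair bit $\beta$, and let the period be $(B,A^\beta)$. We call $(B,A^0,A^1)$ the \emph{label} of the period and $\beta$ its \emph{bit}.

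\subsection{The Forest}

For each $j\le n/\ell$ we construct a forest of rooted trees. Each edge is marked by an element of $\mathcal X^\ell$, and sibling edges have distinct marks. The leaves correspond bijectively to the words not yet discarded. The path from a root to the leaf of a word spells that word's periods $j+1,j+2,\ldots$, as far as the path goes. Periods beyond the leaf have not been examined, so they are independent of the construction so far.

For $j=0$ there is one tree. It is the prefix tree in which each word is followed, period by period, until no other word shares its prefix. Let $I_0$ be its number of internal nodes. Appending a period at least halves the probability of a prefix. So the prefixes with probability in $(2^{-r-1},2^{-r}]$ form a prefix-free set, and there are at most $2^{r+1}$ of them. Each is shared by two or more words with probability at most $N'^24^{-r}$. Therefore
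\begin{align}
\mathbb EI_0\le\sum_{r\ge0}2^{r+1}\min\{1,N'^24^{-r}\}\le8N'.\label{eq:trie}
\end{align}

Put $\Lambda=2^{|\mathcal X|^\ell+1}|\mathcal X|^{2\ell}$ and $K=\lfloor nR/(2\log\Lambda)\rfloor$. Call a tree \emph{small} if it has fewer than $K$ nodes. For large $n$, we have $K\ge2$ and the initial tree is not small. To pass from $j$ to $j+1$, delete all roots, so that their children become roots. Then repeat the following round until no small tree remains.
\begin{enumerate}
\item For each word in a small tree, examine the label and bit of the first period beyond its leaf.
\item Order the leaves of each small tree lexicographically. The \emph{class} of the tree consists of the marked tree itself, the list of new labels, and the vector of new bits up to complementing the whole vector.
\item In each class, pair trees whose first bit is $0$ with trees whose first bit is $1$, as far as possible. Discard the unpaired trees and their words.
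\item Replace each pair by one copy of its common tree. At each leaf, the two words ending there have the same label $(B,A^0,A^1)$ and opposite bits. Give that leaf two children, with edge marks $(B,A^0)$ and $(B,A^1)$, and assign the two words to them accordingly.
\end{enumerate}
These steps preserve the stated properties of the forest. A merged tree has twice as many leaves as each of its parts, so at most $K$ rounds are needed for each $j$.

\subsection{Discarded Words and Number of Trees}

A marked tree is specified by listing the set of outgoing marks of each node in breadth-first order. Adding labels and bits shows that there are at most $\Lambda^K\le\sqrt N$ classes. Given the past and the classes of all small trees, their first bits are independent and fair. A class containing $r$ trees thus leaves at most $\sqrt r$ unpaired trees on average. By the Cauchy--Schwarz inequality, one round discards at most $N^{1/4}\sqrt{N'}$ trees on average, each with fewer than $K$ words. There are at most $nK$ rounds, so the expected number of discarded words is at most
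\begin{align}
nK^2N^{1/4}\sqrt{N'}=o(N).
\end{align}

No operation increases the total number of nodes with exactly one child, so this number is at most $I_0$. There are at most $N'$ leaves, and hence at most $N'$ nodes with two or more children. Since no tree is small when the rounds end, each forest has at most $(I_0+2N')/K$ trees.

\subsection{The Machine}

During period $j+1$, the state consists of a tree of forest $j$ and the symbols of the period read so far. At the end of the period, the machine follows the corresponding edge from the root. It then moves to the tree of forest $j+1$ that contains the words of that subtree. Undefined transitions are set arbitrarily. On a word that is never discarded, the machine always holds the tree containing that word.

The number of states is at most $|\mathcal X|^\ell(I_0+2N')/K$. By~\eqref{eq:trie}, its mean is $O(N/n)$, so it exceeds $S_n$ with vanishing probability. In that event we use an arbitrary one-state machine.

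The guess is the head of the first edge leaving the root. Consider a word that is never discarded, and whose initial leaf has depth $j_0$. For $j\ge j_0$, the root of its tree in forest $j$ was once its leaf. That root is no longer a leaf, because the tree is not small. It therefore received its two outgoing edges in step 4, and later merges leave these edges unchanged. Both edges have the same head, so the guess in period $j+1$ is correct.

Finally, let $k_0=\ell\lfloor\theta_0n/\ell\rfloor$. A given word shares its first $k_0$ symbols with another word with probability at most $\mathbb E\min\{1,N'\bar P^{k_0}(X^{k_0})\}$. This tends to zero by Chebyshev's inequality, since $R<\theta_0H(P)$. Hence the expected number of words with $j_0\ell>k_0$ is $o(N)$. This completes the proof.\hfill$\square$

\section{Achievability}\label{app:ach}

We prove Theorems~\ref{thm:sym}(a) and~\ref{thm:cau}(a) together. In both cases there is a $p\in\mathcal P(\theta)$ for which the inequalities~\eqref{eq:Rtheta} are strict, and either $\theta=1$ or $R/H(P)<\theta<1$. For Theorem~\ref{thm:sym}, $\theta=1$.

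Choose $\epsilon>0$ with $R_0+3\epsilon<\max\{I_{\rm pre},I_{\rm dec}(R)\}$. We call it the \emph{precoding case} if $I_{\rm pre}$ attains this maximum, and the \emph{decoding case} otherwise. By Lemma~\ref{lem:g}(b) and a diagonal argument, we can take $\epsilon$ small enough that, for large $n$,
\begin{align}
g(x^n,y^n)\le e^{-n(R+\epsilon)}\label{eq:gsmall}
\end{align}
whenever $x^n\in\supp\pi_n$, $q^n(x^n,y^n)>0$, and the joint type is within $2\epsilon$ of $p_{XY}$.

\subsection{The Trojan Code}

If $\theta<1$, choose $R/H(P)<\theta_0<\theta_1<1$ with $\theta_1-\theta_0>1-\theta$. For a large fixed $b$ and all large $n$, the interval $(\theta_0n,\theta_1n]$ contains at least $\lfloor(1-\theta)n/b\rfloor$ periods. Select the heads of exactly that many. Call the other $\theta n+O(1)$ positions \emph{ordinary}. If $\theta=1$, all positions are ordinary.

On a selected head we use a random map $\Phi:\mathcal X^b\to\mathcal V^b$. In this paragraph and the next, all single-letter distributions and informations are conditioned on $T=2$. In the decoding case, $\Phi$ acts letter by letter, and its values $\Phi_i(x)\sim p(v|x)$ are independent over $i$ and $x$.

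In the precoding case, we use the Gel'fand--Pinsker construction. For each of $\lceil e^{b(I(U;Z)-I(U;X)-\epsilon/2)}\rceil$ indices, draw a list of $\lceil e^{b(I(U;X)+\epsilon/4)}\rceil$ i.i.d.\ sequences $u^b$. Pick an index uniformly. For each $x^b$, find a jointly typical $u^b$ in its list and draw $v_i\sim p(v|u_i,x_i)$; if there is none, draw $v_i\sim p(v|x_i)$. These choices define $\Phi$. Let $X^b\sim P^b$ be independent of them. For a sufficiently small typicality parameter, the search succeeds and the index can be decoded from $Z^b$ and the lists, with probability tending to one as $b\to\infty$~\cite{GP},~\cite[Sec.~7.6]{EK}. For a large fixed $b$, data processing and Fano's inequality give
\begin{align}
I(\Phi;Z^b)\ge I(\text{index};Z^b\,|\,\text{lists})\ge b\,[I(U;Z)-I(U;X)-\epsilon].\label{eq:block}
\end{align}
In both cases, the mean joint type of $(X^b,\Phi(X^b))$ is within $\epsilon$ of $p(x,v)$, and every pair $(X_i,V_i)$ lies in the support of $p(x,v)$.

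Define a random map $F:\mathcal X^n\to\mathcal V^n$ by using independent copies of $\Phi$ on the selected heads, and independent constants with law $p(v|T=1)$ at the ordinary positions. Let $F_1,\ldots,F_{N_0}$ be independent copies of $F$, independent of $\mathsf C$. We first analyze the \emph{ideal system}, in which $V^n=F_{M_0}(X^n)$.

If $X^n\sim P^n$, the ordinary positions and selected heads form independent pieces, each with finitely many outcomes. Joint types and normalized information densities therefore concentrate exponentially fast, by Hoeffding's inequality. By~\eqref{eq:dom}, they concentrate around the same values when $X^n\sim\pi_n$.

\subsection{The Legitimate Receiver}

With probability tending to one, the joint type of $(X^n,Y^n)$ is within $2\epsilon$ of $p_{XY}$. Every pair $(X_i,Y_i)$ lies in $\supp p_{XY}$, and $q$ is positive there because $\IM(p_{XY})>0$. In the ideal system, the other codewords are independent of $(X^n,Y^n)$. By~\eqref{eq:gsmall} and the union bound, the error probability is at most $o(1)+Ne^{-n(R+\epsilon)}$, which tends to zero.

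\subsection{The Rogue Receiver}

For a map $f:\mathcal X^n\to\mathcal V^n$, define
\[
\mu_f(z^n)=\sum_{x^n}P^n(x^n)W_0^n(z^n|x^n,f(x^n)).
\]
Also put $\mu(z^n)=\mathbb E\mu_F(z^n)$ and $\mu(z^n|x^n)=\mathbb EW_0^n(z^n|x^n,F(x^n))$. Both are almost surely positive at the transmitted and received sequences. The decoder outputs the unique message that passes the test below, if there is one.

In the precoding case, $m_0$ passes if $\mu_{F_{m_0}}(Z^n)\ge N_0e^{n\epsilon}\mu(Z^n)$. Under $P^n$, \eqref{eq:block} gives $I(F;Z^n)\ge n(I_{\rm pre}-\epsilon)-O(1)$, so the true message passes with probability tending to one. For a wrong message, $F_{m_0}$ is independent of $Z^n$. By Markov's inequality, it passes with probability at most $e^{-n\epsilon}/N_0$.

In the decoding case, we use nonunique decoding as in~\cite{BEK}. The message $m_0$ passes if, for some $m$,
\[
W_0^n\big(Z^n\,|\,X^n(m),F_{m_0}(X^n(m))\big)\ge N_0e^{n\epsilon}\max\{\mu(Z^n|X^n(m)),\,N\mu(Z^n)\}.
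\]
For the true pair, the two normalized information densities converge in probability to $I(V;Z|X,T)$ and $I(X,V;Z|T)$, so it passes with probability tending to one. For a wrong $m_0$, Markov's inequality bounds the probability of passing through $m=M$ by $e^{-n\epsilon}/N_0$. With~\eqref{eq:dom}, it bounds the probability of passing through a given $m\ne M$ by $\kappa_ne^{-n\epsilon}/(NN_0)$. In both cases, the union bound shows that the rogue error probability tends to zero.

\subsection{Implementation}

If $\theta=1$, each $F_{m_0}$ is a constant sequence, so the ideal system is a one-state Trojan. Fix a realization of these sequences whose error probability, averaged over $\mathsf C$, is at most the overall average. This proves Theorem~\ref{thm:sym}(a), and also Theorem~\ref{thm:cau}(a) when $\theta=1$.

If $\theta<1$, run the machine of Proposition~\ref{prop:pred}. On each selected head, apply the corresponding part of $F_{M_0}$ to the machine's guess. This is an $S_n$-state Trojan, and its output equals that of the ideal system with probability tending to one. Hence $\mathbb EP_{\rm c}^*(\mathsf C,S_n)\to1$, which proves Theorem~\ref{thm:cau}(a).\hfill$\square$

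\section{Strong Converses}\label{app:conv}

A \emph{$(k,S)$-Trojan} produces $V^k$ as in~\eqref{eq:machine}, and may choose the remaining symbols as arbitrary functions of $(M_0,X^n)$. Both converses follow from one bound for this larger class.

\begin{proposition}[Converse with a partly noncausal Trojan]\label{prop:conv}
Let $0<\theta\le1$, $k=\lfloor\theta n\rfloor$, and $(R,R_0)\notin\mathcal R(\theta)$. There are $c_1,c_2>0$ such that the following holds for all large $n$ and every $S$. With probability at least $1-\exp(-e^{c_1n})$ over $\mathsf C$, for every $(k,S)$-Trojan and every rogue decoder, both messages are decoded correctly with probability at most $e^{-c_1n}+c_2nS/N$.
\end{proposition}

\subsection{Types and a Single-Letter Bound}

Let $t_i=1$ for $i\le k$ and $t_i=2$ otherwise. Below, $Q$ ranges over the joint types of $(t^n,x^n,v^n,y^n,z^n)$ with $x^n\in\supp\pi_n$, and $g_Q$ is the corresponding value of $g(x^n,y^n)$. Define the \emph{shell}
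\[
\mathcal Z_Q(x^n,v^n)=\{z^n:(t^n,x^n,v^n,z^n)\text{ has type }Q_{TXVZ}\}.
\]
For a given $Q$, all nonempty shells have the same size $s_Q\ge e^{nH_Q(Z|T,X,V)}/\poly$. The channel law is constant on a shell, so
\begin{align}
W_0^n(\mathcal E|x^n,v^n)\le|\mathcal E|/s_Q\qquad\text{for }\mathcal E\subseteq\mathcal Z_Q(x^n,v^n).\label{eq:shell}
\end{align}
Given $\delta>0$, call $Q$ \emph{viable} if
\begin{align}
D(Q_{YZ|TXV}\|W|Q_{TXV})&\le\delta,\label{eq:V1}\\
Ng_Q&\le e^{n\delta},\label{eq:V2}\\
R_0&\le I_Q(V;Z|X,T)+\delta.\label{eq:V3}
\end{align}
Call it \emph{decodable} if $R+R_0\le I_Q(X,V;Z|T)+4\delta$.

A map $f:\mathcal X^k\to\mathcal V^k$ is \emph{strictly causal} if its $i$th output depends only on $x^{i-1}$. For such a map and a set $\mathcal D\subseteq\mathcal Z^n$, put
\[
\mathcal A(Q,f,\mathcal D)=\big\{x^n:\ |\mathcal Z_Q(x^n,v^n)\cap\mathcal D|\ge e^{-n\delta}s_Q\text{ for some }v^n\text{ with }v^k=f(x^k)\big\}.
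\]
These are the words from which the Trojan can steer the rogue output into $\mathcal D$.

\begin{lemma}[Steerable words are rare]\label{lem:rare}
There is $\delta\in(0,R)$ such that the following holds for all large $n$. Let $Q$ be viable and $f$ strictly causal. If $Q$ is decodable, or if
\begin{align}
|\mathcal D|\le e^{n(H_Q(Z|T)-R_0+2\delta)},\label{eq:size}
\end{align}
then $\pi_n(\mathcal A(Q,f,\mathcal D))\le e^{-n\delta}$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$ and $n\to\infty$. Pass to a subsequence on which $Q\to Q^*$, and on which either every $Q$ is decodable or none is. We show that $(R,R_0)\in\mathcal R(\theta)$, which is a contradiction.

All members of $\mathcal A=\mathcal A(Q,f,\mathcal D)$ have type $Q_X$. Hence $|\mathcal A|\le e^{nH(Q_X)}$, and~\eqref{eq:dom} gives
\[
e^{-n\delta}<\pi_n(\mathcal A)\le\kappa_n|\mathcal A|\,e^{-n(H(Q_X)+D(Q_X\|P))}.
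\]
It follows that $Q_X^*=P$ and $\log|\mathcal A|=nH(P)+o(n)$. Condition~\eqref{eq:V1} gives $Q^*=Q^*_{TXV}W$. Condition~\eqref{eq:V2} and Lemma~\ref{lem:g}(a) give $R\le\IM(Q^*_{XY})$.

Let $X^n$ be uniform on $\mathcal A$. Let $V^n$ be a witness to its membership, chosen as a function of $X^n$. Given these, let $Z^n$ be uniform on $\mathcal Z_Q(X^n,V^n)\cap\mathcal D$. Then
\begin{align}
H(X^n)=nH(P)+o(n),\qquad H(Z^n|X^n)\ge nH_Q(Z|T,X,V)-o(n).\label{eq:ent}
\end{align}
Let $J$ be an independent uniform index in $[1:n]$. The tuple $(T,X,V,Z)=(t_J,X_J,V_J,Z_J)$ has law $Q_{TXVZ}$. Let $\widetilde V$ equal $V$ when $T=1$, and a new dummy symbol when $T=2$. Strict causality gives
\[
H(X^n)\le\sum_{i\le k}H(X_i|V_i)+\sum_{i>k}H(X_i)\le nH_Q(X|\widetilde V).
\]
By~\eqref{eq:ent}, $X$ and $\widetilde V$ are independent under $Q^*$. That is, $X$ is independent of $T$, and is independent of $V$ given $T=1$.

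If the types are decodable, then $Q^*$ with $U=V$ belongs to $\mathcal P(\theta)$. Decodability and~\eqref{eq:V3} give $R_0\le I_{\rm dec}(R)$, as required.

Otherwise~\eqref{eq:size} holds. Put $U=(J,X^{J-1},Z_{J+1}^n)$, which determines $\widetilde V$ and $T$. The telescoping form of the Csisz\'ar sum identity reads
\[
H(Z^n)-H(X^n)=\sum_{i=1}^n\big[H(X^{i-1},Z_i^n)-H(X^i,Z_{i+1}^n)\big]=n[H(Z|U)-H(X|U)].
\]
Since $H(Z^n)\le\log|\mathcal D|$, we obtain
\begin{align}
R_0\le H_Q(Z|T)-H(P)-[H(Z|U)-H(X|U)]+o(1).\label{eq:pre}
\end{align}
Also, $H(Z^n|X^n)=\sum_iH(Z_i|X^n,Z_{i+1}^n)\le nH(Z|U,X,V)$, because $V^n$ is a function of $X^n$. By~\eqref{eq:ent},
\begin{align}
I(U;Z|T,X,V)=H_Q(Z|T,X,V)-H(Z|U,X,V)\le o(1).\label{eq:markov}
\end{align}

By Carath\'eodory's theorem, we can reweight the values of $U$ so that only a bounded number remain, while preserving $Q_{TXVZ}$, $H(Z|U)-H(X|U)$, and $H(Z|U,X,V)$. The conditional laws given $U$ are unchanged, so $U$ still determines $\widetilde V$. Take a convergent subsequence of the resulting joint laws. In the limit, $U$ determines $\widetilde V$, and~\eqref{eq:markov} makes $U\to(T,X,V)\to Z$ a Markov chain. Since $H(X|T)=H(P)$ in the limit, \eqref{eq:pre} becomes
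\[
R_0\le I(U;Z|T)-I(U;X|T).
\]
Given $T=1$, the variable $V$ is a function of $U$ and is independent of $X$. With all terms conditioned on $T=1$, data processing therefore gives
\[
I(U;Z)-I(U;X)=I(V;Z)+I(U;Z|V)-I(U;X|V)\le I(V;Z).
\]
So we may replace $U$ by $V$ on $T=1$. Adjoining $Y$ according to $W$ yields a member of $\mathcal P(\theta)$ with $XY$-marginal $Q^*_{XY}$ and $R_0\le I_{\rm pre}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conv}}

Fix $\delta$ from Lemma~\ref{lem:rare}. We may assume $S\le N$, since otherwise the bound is trivial for $c_2\ge1$. Let $\mathcal D_{m_0}$ be the disjoint rogue decoding sets, and let $f_{m_0}$ be the map that produces $V^k$ for message $m_0$. We split the probability of correct decoding according to the joint type $Q$.

\emph{Step 1: types that are not viable.} A type violating~\eqref{eq:V1} occurs with probability at most $e^{-n\delta}$.

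Next consider a pair $(x^n,y^n)$ with $Ng(x^n,y^n)>e^{n\delta}$. The number of messages whose metric against $y^n$ is at least $q^n(x^n,y^n)$ is binomial, with mean above $e^{n\delta}$. By the Chernoff bound, this number is at least $e^{n\delta}/2$ for all such pairs, except on a set of codebooks of probability at most
\begin{align}
|\mathcal X|^n|\mathcal Y|^n\exp(-e^{n\delta}/8).\label{eq:bad1}
\end{align}
For every other codebook, the legitimate decoder is correct with conditional probability at most $2e^{-n\delta}$ whenever the type violates~\eqref{eq:V2}.

Finally, fix a legitimate message, and let $v^n(m_0)$ be the Trojan's output on its codeword $x^n$. The sets $\mathcal Z_Q(x^n,v^n(m_0))\cap\mathcal D_{m_0}$ are disjoint, and their union has at most $e^{nH_Q(Z|T,X)}$ elements. By~\eqref{eq:shell}, type $Q$ contributes at most $e^{nH_Q(Z|T,X)}/(N_0s_Q)$. This is at most $\poly e^{-n\delta}$ if~\eqref{eq:V3} fails. Thus all nonviable types together contribute at most $\poly e^{-n\delta}$.

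\emph{Step 2: large decoding sets.} Let $\mathcal D_{m_0,Q}$ consist of those $z^n\in\mathcal D_{m_0}$ for which $(t^n,z^n)$ has type $Q_{TZ}$. Call $m_0$ \emph{light} if
\[
|\mathcal D_{m_0,Q}|\le e^{n(H_Q(Z|T)-R_0+\delta)}\qquad\text{for every }Q.
\]
Since $\sum_{m_0}|\mathcal D_{m_0,Q}|\le e^{nH_Q(Z|T)}$, all but a fraction $\poly e^{-n\delta}$ of the rogue messages are light.

\emph{Step 3: short descriptions.} Fix a light $m_0$ and a viable $Q$. If $Q$ is decodable, put $\mathcal D_Q'=\mathcal Z^n$. Otherwise start with $\mathcal D_Q'$ empty. While some $Q$-shell contains at least $e^{-n\delta}s_Q$ points of $\mathcal D_{m_0,Q}\setminus\mathcal D_Q'$, add that whole shell to $\mathcal D_Q'$. For large $n$, the number $L$ of added shells satisfies
\begin{align}
L\le\frac{e^{n\delta}|\mathcal D_{m_0,Q}|}{s_Q}\le\poly\,e^{n(I_Q(X,V;Z|T)-R_0+2\delta)}\le Ne^{-n\delta},
\end{align}
where the last inequality holds because $Q$ is not decodable. Also $|\mathcal D_Q'|\le Ls_Q\le e^{n\delta}|\mathcal D_{m_0,Q}|$, so $\mathcal D_Q'$ satisfies~\eqref{eq:size}. In both cases, for all $(x^n,v^n)$,
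\begin{align}
|\mathcal Z_Q(x^n,v^n)\cap\mathcal D_{m_0}|\le|\mathcal Z_Q(x^n,v^n)\cap\mathcal D_Q'|+e^{-n\delta}s_Q.\label{eq:contain}
\end{align}

Let $\mathcal A_{m_0}$ be the union of $\mathcal A(Q,f_{m_0},\mathcal D_Q')$ over viable $Q$. If the legitimate codeword is outside $\mathcal A_{m_0}$, then by~\eqref{eq:shell} and~\eqref{eq:contain}, each viable type contributes at most $2e^{-n\delta}$. Combining the three steps, the probability of correct decoding is at most
\begin{align}
\poly\,e^{-n\delta}+\max_{m_0\text{ light}}\frac{\nu(\mathcal A_{m_0})}{N},\label{eq:reduce}
\end{align}
where $\nu(\mathcal A)$ is the number of legitimate messages whose codewords lie in $\mathcal A$.

\emph{Step 4: counting.} Let $\mathcal F$ be the family of all unions $\bigcup_{Q\text{ viable}}\mathcal A(Q,f,\mathcal D_Q')$ with the following properties. The map $f$ is computed by an $S$-state machine. For decodable $Q$, we have $\mathcal D_Q'=\mathcal Z^n$. For every other $Q$, the set $\mathcal D_Q'$ is a union of at most $Ne^{-n\delta}$ $Q$-shells and satisfies~\eqref{eq:size}.

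This family contains every possible $\mathcal A_{m_0}$, and it does not depend on the codebook. By Lemma~\ref{lem:rare}, each member has $\pi_n(\mathcal A)\le\poly e^{-n\delta}$. There are at most $(|\mathcal V|^SS^{S|\mathcal X|})^n$ machines, and a shell is specified by a pair $(x^n,v^n)$. Since $\log S=O(n)$, there is a constant $c_3$ with
\[
\log|\mathcal F|\le c_3n^2S+\poly\,Ne^{-n\delta}.
\]
Put $\lambda=n\delta/2$. For each $\mathcal A\in\mathcal F$, independence of the codewords gives
\[
\mathbb Ee^{\lambda\nu(\mathcal A)}\le\exp\{Ne^\lambda\pi_n(\mathcal A)\}\le\exp\{\poly\,Ne^{-n\delta/2}\}.
\]
Apply Markov's inequality and the union bound. Except with probability $\exp(-Ne^{-n\delta/2})$, every $\mathcal A\in\mathcal F$ satisfies $\lambda\nu(\mathcal A)\le\log|\mathcal F|+\poly\,Ne^{-n\delta/2}$, and hence
\[
\frac{\nu(\mathcal A)}N\le\frac{2c_3}{\delta}\,\frac{nS}N+\poly\,e^{-n\delta/2}.
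\]
Neither this exceptional event nor the one in~\eqref{eq:bad1} depends on the Trojan or the rogue decoder. Since $\delta<R$, substituting in~\eqref{eq:reduce} proves the proposition with $c_1=\delta/3$ and $c_2=\max\{1,2c_3/\delta\}$.\hfill$\square$

\subsection{Completion of the Proofs of Theorems~\ref{thm:sym} and~\ref{thm:cau}}

Theorem~\ref{thm:sym}(b) is Proposition~\ref{prop:conv} with $\theta=1$.

For Theorem~\ref{thm:cau}(b), let $(R,R_0)\notin\mathcal R(\theta_R)$. By Lemma~\ref{lem:closed}, there is $\theta\in(0,\theta_R)$ with $(R,R_0)\notin\mathcal R(\theta)$. Put $k=\lfloor\theta n\rfloor$ and $\gamma=(R-\theta H(P))/2>0$, and define
\[
\mathcal T=\{x^k:P^k(x^k)\ge e^{-n(R-\gamma)}\}.
\]
Then $|\mathcal T|\le Ne^{-n\gamma}$. Hoeffding's inequality and~\eqref{eq:dom} give $\pi_n\{x^n:x^k\notin\mathcal T\}\le e^{-c_4n}$ for some $c_4\in(0,R)$ and all large $n$. By the Chernoff bound, at most a fraction $2e^{-c_4n}$ of the codewords have their prefix outside $\mathcal T$, except with probability $\exp(-Ne^{-c_4n}/3)$.

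On codewords with prefix in $\mathcal T$, any causal Trojan agrees with a $(k,|\mathcal T|)$-Trojan. The states of the latter at time $i\le k$ are the prefixes of length $i-1$ of members of $\mathcal T$. Proposition~\ref{prop:conv} therefore gives
\[
P_{\rm c}^*(\mathsf C,\infty)\le2e^{-c_4n}+e^{-c_1n}+c_2ne^{-n\gamma}
\]
outside a set of codebooks of doubly exponentially small probability. Taking $c$ small enough proves Theorem~\ref{thm:cau}(b).\hfill$\square$

\end{document}
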